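# ROTATION-COORDINATE DENSITY ESTIMATION ON THE WHOLE SPHERE: TWISTED SECTIONS AND A TOPOLOGICAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotation-coordinate estimator lifts spherical data to $SO(3)$ through a section and smooths them with the distance of the group. Djaouani and Djerfi obtained the mean squared error rate $n^{-2/3}$ for the Euler section, for $C^2$ densities and away from the poles. We treat the whole sphere and optimize over the section. For nonnegative $C^2$ kernels with sufficient decay, we expand the bias and variance of their pole-corrected estimator uniformly up to the poles, and show that its worst-case pointwise rate is exactly $n^{-2/5}$. We then construct a bandwidth-dependent section, equal to the Euler section outside two arbitrarily small fixed caps, for which the bias is $O(h^2)$ everywhere and the worst-case rate is $O(n^{-4/7})$. If the kernel also has compact support, this rate is optimal among all sections that are continuous outside a set of zero length, all deterministic constant bandwidths and all deterministic normalizations.

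**Keywords.** Directional statistics, kernel density estimation, rotation group, uniform risk, hairy ball theorem.

**2020 Mathematics Subject Classification.** Primary 62G07; Secondary 62G20, 62H11, 62R30.

## 1. INTRODUCTION

Kernel estimation of a density on the sphere $\mathbb S^2$ was developed in [1, 9] and extended to Riemannian manifolds in [12]. Adaptive and rate-optimal procedures can be found in [2, 8]. These estimators are intrinsic. For twice differentiable densities they attain a mean squared error of order $n^{-2/3}$ at every point.

Djaouani and Djerfi [5] proposed a construction based on coordinates. A point with polar angle $\theta$ and azimuth $\phi$ is represented by the rotation $R_z(\phi)R_x(\theta)$, and distances are measured in $SO(3)$. We call this choice the *Euler section*. Their main result [5, Theorems 4.3 and 4.6, Corollary 4.7] gives a bias $O(h^2)$ and a variance $O((nh^2)^{-1})$ at fixed points other than the poles. Near the poles they normalize by the exact kernel mass, and they support this correction by simulations. Two questions remain. How accurate is the corrected estimator on the whole sphere, and how much can be gained by changing the section?

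Normalization by the kernel mass is a standard boundary correction, which generally leaves a first-order bias [3, 10]. A shortage of local volume is known to slow pointwise estimation under degenerate designs [7] and on singular domains [4]. In those problems the geometry is given, whereas here the statistician chooses it by choosing the section. Topological obstructions to continuous choices of group elements, and their removal by averaging, have been studied in equivariant learning [6]. We determine the cost of such an obstruction as a rate of convergence.

Our results concern bounded classes of $C^2$ densities. In the first three, the kernel is nonnegative, of class $C^2$, positive at the origin and sufficiently decaying. This is more restrictive than the assumption in [5], but it includes the Gaussian kernel used there.

- We expand the bias and variance of the pole-corrected estimator uniformly on $\mathbb S^2$, poles included (Theorem 4.2).
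- We deduce that its best worst-case pointwise risk has exact order $n^{-2/5}$, and we compute its integrated risk (Corollary 4.3).
- We construct a twisted section, depending on $h$, whose bias is $O(h^2)$ on the whole sphere. It retains the error bound of [5] outside two prescribed caps and improves the worst-case risk to $O(n^{-4/7})$ (Theorem 4.6).
- For bounded nonnegative kernels with compact support that are bounded below near the origin, we prove the matching lower bound $cn^{-4/7}$. It holds for every section without cuts (Definition 2.1), every deterministic constant bandwidth and every deterministic normalization, all of which may depend on $n$ (Theorem 4.8).

The optimality is thus relative to estimators built from one section without cuts. The lower bound shows that, with these kernels, no such estimator reaches the uniform rate of the intrinsic methods.

Section 2 contains the geometry and the topological argument. Section 3 defines the estimator and its risk. The upper and lower bounds are proved in Section 4, and Section 5 lists the cases left open.

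## 2. GEOMETRIC FRAMEWORK

Write $\operatorname{dist}$ for the geodesic distance on $\mathbb S^2$, $D(q,r)$ for the closed disc of centre $q$ and radius $r$, and $\sigma$ for the surface measure. For $R,R'\in SO(3)$, let $d(R,R')\in[0,\pi]$ be the rotation angle of $R^\top R'$. This is a bi-invariant Riemannian distance, and
$$\operatorname{dist}(Re_3,R'e_3)\le d(R,R'),\qquad e_3=(0,0,1). \tag{2.1}$$
The distance used in [5] is $\sqrt2\,d$, so our bandwidth $h$ corresponds to the bandwidth $\sqrt2\,h$ there.

Let $R_x$ and $R_z$ be the rotations about the first and third axes, and put
$$E(\theta,\phi,\psi)=R_z(\phi)R_x(\theta)R_z(\psi),\qquad F(\theta,\phi)=E(\theta,\phi,\psi)e_3 .$$
The map $F$ gives spherical coordinates. At the poles we take $\phi=0$. In Euler angles, the metric and volume element of $SO(3)$ are
$$d\theta^2+d\phi^2+d\psi^2+2\cos\theta\,d\phi\,d\psi,\qquad dR=\sin\theta\,d\theta\,d\phi\,d\psi. \tag{2.2}$$

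**Definition 2.1.** A *section* is a Borel map $s:\mathbb S^2\to SO(3)$ such that $s(x)e_3=x$ for all $x$. We write $d_s(x,y)=d(s(x),s(y))$. The section is *without cuts* if, for every $q\in\mathbb S^2$, its restriction to the circle $\partial D(q,r)$ is continuous for almost every $r\in(0,\pi)$.

Since $\operatorname{dist}(q,\cdot)$ is Lipschitz, a section is without cuts whenever its discontinuities form a set of one-dimensional Hausdorff measure zero. This includes all sections with finitely many singular points. No bound is imposed on their number or on the derivatives of $s$.

The Euler section is $s_0(F(\theta,\phi))=E(\theta,\phi,0)$. Suppose that the coordinates of two points differ by $(a,b)\in[-\pi,\pi]^2$. By bi-invariance, their $d_{s_0}$-distance $\alpha$ is the angle of $R_z(b)R_x(a)$. Multiplying the corresponding unit quaternions gives $\cos(\alpha/2)=\cos(a/2)\cos(b/2)$. Hence
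$$\alpha\ge\max(|a|,|b|),\qquad \alpha^2=a^2+b^2-\frac{a^2b^2}{12}+O\big((a^2+b^2)^3\big). \tag{2.3}$$

A general section is described locally by one angle. For $y\ne-q$, let $T_{q,y}$ be the rotation of smallest angle that takes $q$ to $y$. Define $\psi_q(y)\in\mathbb R/2\pi\mathbb Z$ by
$$s(y)=T_{q,y}\,s(q)\,R_z(\psi_q(y)).$$
The angle of $T_{q,y}$ is $\operatorname{dist}(q,y)$. With differences of angles measured on the circle, it follows that
$$\big|\,d_s(x,y)-|\psi_q(x)-\psi_q(y)|\,\big|\le \operatorname{dist}(q,x)+\operatorname{dist}(q,y). \tag{2.4}$$

The hairy ball theorem states that $\mathbb S^2$ carries no continuous unit tangent vector field [11]. We need a consequence of it that holds at every scale. The proof restricts the section to a generic grid and extends it across the cells, a device familiar from the theory of Sobolev maps [13].

**Proposition 2.2.** *Let $s$ be a section without cuts and let $0<\rho\le10^{-3}$. There is $q\in\mathbb S^2$ such that, for almost every $r\in(\rho,2\rho)$, the set $\psi_q(\partial D(q,r))$ contains an arc of length $1/25$.*

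*Proof.* Suppose that every $q$ is the centre of a circle, of radius $r(q)\in(\rho,2\rho)$, on which $s$ is continuous and whose $d_s$-diameter is less than $1/20$. Choose a maximal $\rho$-separated set $\{q_i\}$. The finitely many discs $D_i=D(q_i,r(q_i))$ cover the sphere, and the restriction of $s$ to $Z=\bigcup_i\partial D_i$ is continuous.

If $\partial D_j$ meets $D_i$, then $\operatorname{dist}(q_i,q_j)\le4\rho$. Comparing the areas of discs of radii $\rho/2$ and $9\rho/2$ shows that there are at most $81$ such indices $j$. Each of these circles lies in $D(q_i,6\rho)$. By (2.4), its image under $\psi_{q_i}$ lies in an arc of length $1/20+12\rho\le0.062$.

Since $81\times0.062<2\pi$, the map $\psi_{q_i}$ omits a value on $Z\cap D_i$. A punctured circle is homeomorphic to $\mathbb R$. Tietze's theorem therefore gives a continuous section $s_i$ over $D_i$ that agrees with $s$ on $Z\cap D_i$.

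The open sets $U_i=\operatorname{int}D_i\setminus\bigcup_{j<i}D_j$ are disjoint, have their boundaries in $Z$, and cover $\mathbb S^2\setminus Z$. Using $s_i$ on $\overline{U_i}$ and $s$ on $Z$, we obtain a continuous section on $\mathbb S^2$. Its first column is a continuous unit tangent field, which is impossible.

Consequently, for some $q$, every circle $\partial D(q,r)$ with $\rho<r<2\rho$ on which $s$ is continuous has $d_s$-diameter at least $1/20$. Its image under $\psi_q$ is connected and, by (2.4), has diameter at least $1/20-4\rho>1/25$. $\square$

**Twisted sections.** Fix $\varepsilon\in(0,1)$ and put $\vartheta=\min(\theta,\pi-\theta)$. Choose smooth functions $\tau$ and $\chi$ of $\vartheta$, with values in $[0,3]$ and $[0,1]$ respectively, such that
$$\tau=0\ \text{ for }\vartheta\le\tfrac\varepsilon4,\qquad \tau=3\ \text{ for }\vartheta\ge\tfrac\varepsilon2,\qquad \chi=1\ \text{ for }\vartheta\le\tfrac{3\varepsilon}4,\qquad \chi=0\ \text{ for }\vartheta\ge\varepsilon .$$
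For $0<h\le1$, let $V_h$ be the inverse of $z\mapsto z+\arctan(z/h)$. Define
$$v=h^2+V_h\circ\tau,\qquad \lambda(\theta)=\int_{\pi/2}^{\theta}\frac{\chi}{v},\qquad s_h(F(\theta,\phi))=E(\theta,\phi,\lambda(\theta)). \tag{2.5}$$
The section $s_h$ is smooth except at the poles and equals $s_0$ for $\vartheta\ge\varepsilon$. We have $v=h^2$ for $\vartheta\le\varepsilon/4$, while $v$ is a constant in $[1,4]$ for $\vartheta\ge\varepsilon/2$. Since $V_h'=(1+h/(h^2+V_h^2))^{-1}$,
$$0<v\le4,\qquad |v'|\le C\min\Big(1,\ h+\frac{v^2}{h}\Big), \tag{2.6}$$
with $C$ independent of $h$.

Near the poles, the third Euler angle turns so quickly that the kernel sees an almost uniform measure on $SO(3)$. This use of oscillation to imitate an average follows the principle of Young's generalized curves [14]. The second bound in (2.6) prevents a first-order bias where the twist slows down.

## 3. STATISTICAL MODEL AND ESTIMATOR

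We observe independent points $X_1,\dots,X_n$ with a common density $f$ relative to $\sigma$. For a section $s$, a kernel $K$ and a bandwidth $h>0$, set
$$B_{s,h}(x)=\int_{\mathbb S^2}K\Big(\frac{d_s(x,y)}h\Big)d\sigma(y),\qquad \widehat f_{s,h}(x)=\frac1{nB_{s,h}(x)}\sum_{i=1}^nK\Big(\frac{d_s(x,X_i)}h\Big). \tag{3.1}$$
For $s=s_0$, this is the pole-corrected estimator of [5].

Fix $L>0$. Let $\mathcal F$ be the set of $C^2$ densities for which $f-1/(4\pi)$, the gradient of $f$ and the Hessian of $f$ are bounded in norm by $L$. With $\eta=\min(L,1/(4\pi))$, this class contains the densities
$$f_z(y)=\frac1{4\pi}+\eta\langle z,y\rangle,\qquad z\in\mathbb R^3,\ |z|\le1. \tag{3.2}$$
The worst-case pointwise risk is
$$\mathcal R_n(s,h)=\sup_{f\in\mathcal F}\ \sup_{x\in\mathbb S^2}\ \mathbb E\big(\widehat f_{s,h}(x)-f(x)\big)^2 .$$
It is taken to be infinite if $B_{s,h}$ vanishes somewhere. We also use the constants
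$$m_0=\int_{\mathbb R^2}K(|u|)\,du,\qquad m_2=\int_{\mathbb R^2}u_1^2K(|u|)\,du,\qquad R(K)=\int_{\mathbb R^2}K(|u|)^2du .$$
Subscripts $\theta$ and $\phi$ on $f$ denote derivatives of $f\circ F$, which is a $C^2$ function on all of $\mathbb R^2$.

## 4. ASYMPTOTIC PROPERTIES

Sections 4.1 and 4.2 use the following assumptions.

- **(A1)** The density $f$ belongs to $\mathcal F$.
- **(A2)** The kernel $K:\mathbb R\to[0,\infty)$ is even and of class $C^2$, with $K(0)>0$ and $|K(r)|+|K'(r)|+|K''(r)|\le C(1+|r|)^{-10}$.

We fix $k_0,r_0>0$ such that $K\ge k_0$ on $[0,r_0]$. The positive constants $c$, $C$, $h_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $K$ and $L$. In Section 4.2 they may also depend on $\varepsilon$, $\tau$ and $\chi$.

### 4.1. The Euler section up to the poles

For $x=F(\theta,\phi)$ and $p=1,2$, put
$$t=h+\sin\theta,\qquad M_p[P]=\int_{\mathbb R^2}P(u)\,K(|u|)^p\,(\sin\theta+hu_1\cos\theta)_+\,du,\qquad M=M_1 .$$
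Then
$$M_p[1]\asymp t,\qquad M[u_1^2]\asymp t,\qquad M_p[1]=\sin\theta\int K(|u|)^pdu+O(h).$$
The lower bounds follow by integrating over the half-plane $u_1\cos\theta\ge0$. By symmetry, $M[u_2]=M[u_1u_2]=0$. For $z\ge0$ we have
$$\int u_1(z+u_1)_+K(|u|)\,du=m_2-\int_{u_1>z}u_1(u_1-z)K(|u|)\,du .$$
This quantity lies in $[m_2/2,m_2]$ and equals $m_2+O((1+z)^{-1})$. Taking $z=\sin\theta/(h|\cos\theta|)$, and noting that $M[u_1]=0$ on the equator, we obtain
$$\frac{|M[u_1]|}{M[1]}\asymp\frac{h|\cos\theta|}{t},\qquad \frac{M[u_1]}{M[1]}=\frac{m_2}{m_0}\,\frac{h\cos\theta}{t}\Big(1+O\Big(\frac ht\Big)\Big). \tag{4.1}$$

**Proposition 4.1.** *Assume (A2). Write $y=F(\theta+hu_1,\phi+hu_2)$, with $\theta+hu_1\in[0,\pi]$ and $|hu_2|\le\pi$. If $P$ is measurable and $|P(u)|\le(1+|u|)^2$, then, uniformly in $x\in\mathbb S^2$ and $h\le1$,*
$$\int P(u)\,K\Big(\frac{d_{s_0}(x,y)}h\Big)^pd\sigma(y)=h^2\big\{M_p[P]+O(h^2t)\big\},\qquad p=1,2 .$$

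*Proof.* The integral may be taken over $[-\pi/h,\pi/h]^2$ with the area element $h^2(\sin(\theta+hu_1))_+\,du$. This weight satisfies $(\sin(\theta+hu_1))_+\le t(1+|u|)$ and
$$(\sin(\theta+hu_1))_+=(\sin\theta+hu_1\cos\theta)_++O\big(h^2t(1+|u|)^3\big).$$
By (2.3), $d_{s_0}/h\ge|u|/\sqrt2$ and $d_{s_0}/h=|u|+O(h^2|u|^3)$. Hence
$$K(d_{s_0}/h)^p=K(|u|)^p+O\big(h^2(1+|u|)^{-7}\big).$$
After the factor $h^2$ is removed, the resulting error in the integrand is $O(h^2t(1+|u|)^{-4})$, which is integrable. The part of $M_p[P]$ outside the square is $O(h^5t)$. $\square$

**Theorem 4.2.** *Under (A1) and (A2), as $h\to0$ and uniformly in $x\in\mathbb S^2$,*
$$\mathbb E\widehat f_{s_0,h}(x)-f(x)=h\frac{M[u_1]}{M[1]}f_\theta+\frac{h^2}{2}\,\frac{M[u_1^2]f_{\theta\theta}+M[u_2^2]f_{\phi\phi}}{M[1]}+o(h^2), \tag{4.2}$$
$$\operatorname{Var}\widehat f_{s_0,h}(x)=\frac{M_2[1]}{nh^2M[1]^2}\,\big(f(x)+O(h)\big). \tag{4.3}$$
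*The remainder in (4.2) is $O(h^2)$ uniformly over $\mathcal F$. The remainder in (4.3) is uniform in $f\in\mathcal F$ and $n$.*

*Proof.* The bias equals $B_{s_0,h}(x)^{-1}\int K(d_{s_0}/h)(f(y)-f(x))\,d\sigma(y)$, and Proposition 4.1 gives $B_{s_0,h}(x)=h^2M[1](1+O(h^2))$. Expand $f\circ F$ to second order and apply the proposition to each monomial.

The Taylor remainder is at most $h^2|u|^2\omega(h|u|)$, where $\omega$ is a modulus of continuity of the second derivatives, bounded uniformly over $\mathcal F$. It is integrated against a normalized weight bounded by $C(1+|u|)^{-9}$. Dominated convergence proves (4.2).

In the same way, $\int K(d_{s_0}/h)^2f\,d\sigma=h^2M_2[1](f(x)+O(h))$. The squared mean contributes $O(1/n)$ to the variance. This is absorbed by the remainder in (4.3), because $M_2[1]/M[1]^2\asymp1/t$. $\square$

The expansions determine the risk at each point and the integrated risk.

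**Corollary 4.3.** *Assume (A2). For $h\le h_0$, $n\ge1$ and every $x=F(\theta,\phi)$,*
$$\sup_{f\in\mathcal F}\mathbb E\big(\widehat f_{s_0,h}(x)-f(x)\big)^2\asymp\frac{h^4}{(h+\sin\theta)^2}+\frac1{nh^2(h+\sin\theta)}. \tag{4.4}$$
*Moreover, $\inf_{h>0}\mathcal R_n(s_0,h)\asymp n^{-2/5}$. For each $f\in\mathcal F$, as $h\to0$, the mean integrated squared error equals*
$$\frac{\pi m_2^2}{m_0^2}\big(|\nabla f(e_3)|^2+|\nabla f(-e_3)|^2\big)h^4\log\frac1h+O(h^4)+\frac{R(K)+o(1)}{m_0^2\,nh^2}\int_{\mathbb S^2}\frac{f}{\sin\theta}\,d\sigma .$$

*Proof.* The upper bound in (4.4) follows from (4.1)–(4.3). The uniform density gives the lower bound for the variance term.

If $t$ is smaller than a suitable constant, take $f=f_z$ with $z=\partial_\theta F(\theta,\phi)$. Then $f_\theta=\eta$, and the absolute bias is at least $ch^2/t$. Otherwise take $z=x$. Since $1-\langle x,y\rangle\ge1-\cos(hu_1)\ge ch^2u_1^2$, Proposition 4.1 shows that the absolute bias is at least $ch^2$. This proves (4.4).

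Thus $\mathcal R_n(s_0,h)\asymp h^2+(nh^3)^{-1}$ for $h\le h_0$. For $h>h_0$, fix $x$ and take $z=x$ again. The kernel is at least $k_0$ on $\{d_{s_0}(x,\cdot)\le r_0h_0\}$ and $B_{s_0,h}\le C$, so the absolute bias is bounded below by a positive constant. Minimizing over $h$ gives the order $n^{-2/5}$.

Near the pole $\pm e_3$ we have $\int_0^{2\pi}f_\theta^2\,d\phi=\pi|\nabla f(\pm e_3)|^2+O(\sin\theta)$. Also,
$$\int_0^{\pi/2}\frac{\cos^2\theta\sin\theta}{t^2}\,d\theta=\log\frac1h+O(1),\qquad \int_0^{\pi}\Big(\frac h{t^3}+\frac1t\Big)\sin\theta\,d\theta=O(1).$$
Together with (4.1) and (4.2), these give the integrated squared bias. Finally, $\sin\theta\,M_2[1]/M[1]^2$ is bounded and tends to $R(K)/m_0^2$ for $0<\theta<\pi$. Dominated convergence gives the integrated variance. $\square$

*Remark 4.4.* At a fixed point other than a pole, the bias (4.2) reduces to
$$\frac{h^2m_2}{2m_0}\big(f_{\theta\theta}+f_{\phi\phi}+2\cot\theta\,f_\theta\big)+o(h^2).$$
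The operator in [5, Theorem 4.3] contains an additional term $-f$. That theorem concerns the estimator in which $B_{s_0,h}$ is replaced by $h^2m_0\sin\theta$, and the term should be $-\frac{11}{12}f$. Indeed,
$$B_{s_0,h}=h^2\sin\theta\,\Big\{m_0-\tfrac12m_2h^2+\tfrac1{24}m_2h^2+o(h^2)\Big\}.$$
The first correction comes from $\cos(hu_1)$. The second comes from the quartic term in (2.3), through the identity $-\int K'(|u|)u_1^2u_2^2|u|^{-1}du=m_2$. The rates stated in [5] are unaffected.

### 4.2. Bias and variance for the twisted section

We use the following bound for Riemann sums. If $g$ is Lipschitz with compact support and $\Delta>0$, then
$$\Big|\sum_{m\in\mathbb Z}g(u_0+m\Delta)-\frac1\Delta\int g\Big|\le\int|g'|. \tag{4.5}$$
It follows by comparing each term with the mean of $g$ over the adjacent interval.

**Proposition 4.5.** *Assume (A1) and (A2). Let $h\le h_0$, $s=s_h$, $x=F(\theta_0,\phi_0)$ and $v_0=v(\theta_0)$. Then*
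$$B_{s,h}(x)\ge ch^2(h+v_0). \tag{4.6}$$
*Moreover, let $\Gamma$ be an even $C^2$ function supported in $[-1,1]$, with $\|\Gamma\|_{C^2}\le1$. For every $H\ge h$, the integral*
$$J=\int\Gamma\Big(\frac{d_s(x,y)}H\Big)\big(f(y)-f(x)\big)\,d\sigma(y)$$
*satisfies*
$$|J|\le C\,\frac Hh\,H^4(H+v_0). \tag{4.7}$$

*Proof.* The two hemispheres are treated identically, so let $\theta_0\le\pi/2$. Since $J$ is bounded, it suffices to prove (4.7) for $H\le H_0$, where $H_0<\varepsilon/8$ is a small constant.

*Step 1: the inner cap $\theta_0\le\varepsilon/8$.* Let $p=1$ or $p=(f-f(x))/H$, and put
$$\Phi(R)=\Gamma\big(d(s(x),R)/H\big)\,p(Re_3).$$
This function is bounded by $C$, has Lipschitz constant at most $C/H$, and is supported in the ball of radius $H$ about $s(x)$. By (2.1), $|\theta-\theta_0|\le H$ on this ball, so that $\lambda(\theta)=\lambda(0)+\theta/h^2$ there.

Set $g(\theta,\phi,\psi)=\Phi(E(\theta,\phi,\psi))\sin\theta$, extended by zero for $\theta\notin[0,\pi]$. Substituting $\lambda(\theta)=\psi+2\pi m$ gives
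$$\int\Phi(s(y))\,d\sigma(y)=\int_0^{2\pi}\!\!\int_{-\pi}^{\pi}h^2\sum_m g\big(h^2(\psi+2\pi m-\lambda(0)),\phi,\psi\big)\,d\psi\,d\phi .$$
On the ball, $|\partial_\theta g|\le C(1+H^{-1}\sin\theta)$. The ball has volume $O(H^3)$. Its measure for $d\theta\,d\phi\,d\psi$ is $O(H^2)$, because $|\theta-\theta_0|\le H$ and, for fixed $(\theta,\phi)$, the admissible angles $\psi$ form a set of diameter at most $2H$. Hence $\iiint|\partial_\theta g|\le CH^2$, and (4.5) with $\Delta=2\pi h^2$ yields
$$\int\Phi(s(y))\,d\sigma(y)=\frac1{2\pi}\int_{SO(3)}\Phi\,dR+O(h^2H^2). \tag{4.8}$$

First take $p=1$, $H=h$ and a function $\Gamma$ with $0\le\Gamma\le K$ and $\Gamma(0)>0$. Then $B_{s,h}(x)\ge ch^3-Ch^4$. This proves (4.6), since $v_0=h^2$.

Next take $p=(f-f(x))/H$. In exponential coordinates at $s(x)$, the distance and the volume density are even functions. The linear Taylor term of $R\mapsto f(Re_3)$ therefore integrates to zero, and $\int\Phi\,dR=O(H^4)$. By (4.8), $J=O(H^5)$, which proves (4.7).

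*Step 2: the kernel mass for $\theta_0\ge\varepsilon/8$.* Let $\xi=(a,b,\psi)$ be the increment of the Euler angles from $s(x)$ to another rotation, with $b,\psi\in(-\pi,\pi]$. Let $d$ be the distance between the two rotations, and set
$$Q(\xi)^2=a^2+b^2+\psi^2+2b\psi\cos\theta_0 .$$
The metric (2.2) is smooth and uniformly nondegenerate in this region. Hence there is $C_0\ge1$ such that $|\xi|\le C_0Q(\xi)$ and, if $H_0$ is small enough,
$$\min(d,Q)\le H\quad\Longrightarrow\quad|\xi|\le C_0H\ \text{ and }\ |d-Q|\le CH^2. \tag{4.9}$$
We also require $4C_0H_0\le\varepsilon/16$.

Put $\Lambda(a)=\lambda(\theta_0+a)-\lambda(\theta_0)$, and write $\{u\}$ for the representative of $u$ modulo $2\pi$ in $(-\pi,\pi]$. Along the section, $\psi=\{\Lambda(a)\}$. We claim that the set $A_r$ of points $a\in[-r,r]$ with $|\{\Lambda(a)\}|\le r$ has length
$$|A_r|\asymp r(r+v_0),\qquad 0<r\le C_0H_0. \tag{4.10}$$

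If $\theta_0\ge5\varepsilon/8$, then $v_0\asymp1$ and $|\Lambda'|\le1$ on $[-r,r]$. Thus $A_r=[-r,r]$, and the claim holds.

Suppose that $\theta_0<5\varepsilon/8$. Extend $v$ by constants outside $[0,\pi]$, and let $\Theta$ solve
$$\Theta'(u)=v(\theta_0+\Theta(u)),\qquad\Theta(0)=0 .$$
Then $\Lambda=\Theta^{-1}$ on $|a|\le4C_0H_0$. By (2.6), $(\log\Theta')'=v'(\theta_0+\Theta)$ is bounded. The intervals $\Omega_m=\Theta([2\pi m-\pi,2\pi m+\pi])$ therefore have three properties:

- $|\Omega_m|\asymp v(\theta_0+a)$ for every $a\in\Omega_m$;
- neighbouring intervals have comparable lengths;
- the condition $|\{\Theta^{-1}(a)\}|\le r$ selects a fraction of order $r$ of each interval.

Since $v(\theta_0+a)\le v_0+Cr$ on $[-r,r]$, the intervals that meet $[-r,r]$ have total length $O(r+v_0)$. This gives the upper bound in (4.10).

For the lower bound, note that $v\le4$. Hence $A_r$ contains $\Theta([-r/4,r/4])$, whose length is at least $crv_0$. This suffices unless $v_0/r$ is smaller than a fixed small constant. In that case $\Omega_0\subset[-r,r]$. By the second property, the intervals contained in $[-r,r]$ then have total length at least $cr$, so $|A_r|\ge cr^2$. This proves (4.10).

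By bi-invariance, $d\le|a|+|b|+|\psi|$. With $r=r_0h/3$, the kernel in (3.1) is thus at least $k_0$ for $a\in A_r$ and $|b|\le r$. Now (4.10) gives (4.6).

*Step 3: linearization.* With the derivatives of $f$ evaluated at $x$, define
$$G(a,\psi)=\int_{\mathbb R}\Gamma\Big(\frac{Q(a,b,\psi)}H\Big)(af_\theta+bf_\phi)\,db,\qquad I=\int_{|a|\le C_0H} G\big(a,\{\Lambda(a)\}\big)\,da .$$
Since $\Gamma$ is even and $C^2$, the function $G$ is $C^2$. It is supported in $|a|,|\psi|\le C_0H$, and
$$G(-a,-\psi)=-G(a,\psi),\qquad|\nabla^jG|\le CH^{2-j}\quad(j=0,1,2). \tag{4.11}$$

In $J$, replace $d_s$ by $Q$, the increment of $f$ by its linear part, and $\sin(\theta_0+a)$ by $\sin\theta_0$. By (4.9), the integrand changes by $O(H^2)$, and only for $a\in A_{C_0H}$ and $|b|\le C_0H$. Hence
$$J=I\sin\theta_0+O\big(H^4(H+v_0)\big).$$

If $\theta_0\ge5\varepsilon/8$, then $\Lambda''$ is bounded on $|a|\le C_0H$. There $G(a,\{\Lambda(a)\})=G(a,\Lambda'(0)a)+O(H^3)$. The first term is odd in $a$, so $I=O(H^4)$, and (4.7) follows.

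*Step 4: the transition band $\varepsilon/8\le\theta_0<5\varepsilon/8$.* Put
$$\Psi_\psi(u)=G(\Theta(u),\psi)\,\Theta'(u)-G(v_0u,\psi)\,v_0 .$$
The function $u\mapsto G(v_0u,\{u\})$ is odd. The substitution $a=\Theta(u)$ therefore gives
$$I=\int_{\mathbb R}\Psi_{\{u\}}(u)\,du=\int_{|\psi|\le C_0H}\ \sum_m\Psi_\psi(\psi+2\pi m)\,d\psi. \tag{4.12}$$

Suppose first that $v_0\ge C_1H$, where $C_1$ is a large constant. Then $v(\theta_0+a)\ge v_0/2$ for $|a|\le C_0H$. Hence $\Psi_\psi$ is supported in $|u|\le2C_0/C_1<\pi$, and only $m=0$ contributes to (4.12). For $|u|\le C_0H$, the bound on $(\log\Theta')'$ gives
$$\Theta'(u)=v_0+O(v_0H),\qquad\Theta(u)=v_0u+O(v_0H^2).$$
By (4.11), $\Psi_u(u)=O(v_0H^3)$. Thus $I=O(v_0H^4)$, as required.

Suppose now that $v_0<C_1H$. For $|a|\le4C_0H$ we have $v(\theta_0+a)\le CH$. By (2.6), there is a constant $C_2$ such that
$$|v'(\theta_0+a)|\le\gamma:=C_2H^2/h\qquad(|a|\le4C_0H).$$
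We claim that, for every $\psi$,
$$\int|\Psi_\psi'(u)|\,du\le C\gamma H^3. \tag{4.13}$$

If $v_0\le8C_0\gamma H$, then $v(\theta_0+a)\le C\gamma H$ on this interval. The two terms of $\Psi_\psi$ have the same total variations as $a\mapsto G(a,\psi)v(\theta_0+a)$ and $a\mapsto G(a,\psi)v_0$. Both are $O(\gamma H^3)$ by (4.11).

If $v_0>8C_0\gamma H$, then $v_0/2\le v(\theta_0+a)\le3v_0/2$ on this interval. The support of $\Psi_\psi$ lies in $|u|\le2C_0H/v_0$. In that range $|\Theta|\le3C_0H$, and
$$|\Theta'-v_0|\le C\gamma H,\qquad|\Theta-v_0u|\le C\gamma H^2/v_0,\qquad|\Theta''|\le C\gamma v_0 .$$
By (4.11), it follows that
$$\Psi_\psi'=\partial_aG(\Theta,\psi)\,\Theta'^2-\partial_aG(v_0u,\psi)\,v_0^2+G(\Theta,\psi)\,\Theta''=O(\gamma H^2v_0).$$
Integrating over the support proves (4.13).

Finally, $\int\Psi_\psi(u)\,du=0$ for each fixed $\psi$, since both terms have integral $\int G(a,\psi)\,da$. Combining (4.5), (4.12) and (4.13), we obtain $|I|\le C\gamma H^4\le CH^6/h$. This proves (4.7) in the last case. $\square$

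We can now state the upper bound.

**Theorem 4.6.** *Fix $\varepsilon\in(0,1)$ and let $s_h$ be the section (2.5). Under (A1) and (A2), for $h\le h_0$ and every $x=F(\theta,\phi)\in\mathbb S^2$,*
$$\big|\mathbb E\widehat f_{s_h,h}(x)-f(x)\big|\le Ch^2,\qquad\operatorname{Var}\widehat f_{s_h,h}(x)\le\frac{C}{nh^2\,(h+v(\theta))}.$$
*In particular, the mean squared error is at most $C(h^4+(nh^2)^{-1})$ for $\varepsilon/2\le\theta\le\pi-\varepsilon/2$, and*
$$\mathcal R_n(s_h,h)\le C\Big(h^4+\frac1{nh^3}\Big).$$
*For $h\asymp n^{-1/7}$, the last bound is $O(n^{-4/7})$.*

*Proof.* A smooth even dyadic partition of unity and (A2) give a decomposition
$$K(r)=C\sum_{j\ge0}2^{-8j}\,\Gamma_j(2^{-j}r),$$
in which each $\Gamma_j$ satisfies the conditions of Proposition 4.5. Applying (4.7) with $H=2^jh$ yields
$$\Big|\int K\Big(\frac{d_{s_h}(x,y)}h\Big)\big(f(y)-f(x)\big)d\sigma(y)\Big|\le C\sum_{j\ge0}2^{-8j}\,2^{6j}\,h^4(h+v(\theta)).$$
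Division by $B_{s_h,h}(x)$ and (4.6) give the bias bound. The variance is at most $\|f\|_\infty\|K\|_\infty/(nB_{s_h,h}(x))$, and (4.6) applies again. The remaining assertions follow because $v>0$ everywhere and $v\ge1$ for $\vartheta\ge\varepsilon/2$. $\square$

### 4.3. The lower bound and the optimal rate

No smoothness of the kernel is needed for the lower bound. We replace (A2) by the following assumption.

- **(A3)** The kernel $K$ is Borel, bounded and nonnegative. It vanishes on $(1,\infty)$, and $K\ge k_0>0$ on some interval $[0,r_0]$ with $r_0>0$.

A rapidly varying section could concentrate the kernel on a spherical disc of radius $\ell$ much smaller than $h$. The available mass must therefore be bounded in terms of $\ell$ alone.

**Proposition 4.7.** *Assume (A3). Let $s$ be a section without cuts and let $h,\ell>0$. Suppose that*
$$B_{s,h}(x)\le2\int_{D(x,\ell)}K\Big(\frac{d_s(x,y)}h\Big)d\sigma(y)\qquad\text{for all }x\in\mathbb S^2. \tag{4.14}$$
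*Let $Y(x)=\{y\in D(x,\ell):d_s(x,y)\le h\}$. Then*
$$\mu:=\inf_x\sigma(Y(x))\le C\ell^3,$$
*where $C$ depends only on $K$.*

*Proof.* We may assume that $\mu>0$. Put $\rho=10^{-3}r_0\min(h,1)$. Since $d_s\le\pi$, there is a constant $C_3$ such that
$$d_s\le h\ \Longrightarrow\ d_s\le C_3\rho,\qquad\qquad d_s\le7\rho\ \Longrightarrow\ K(d_s/h)\ge k_0. \tag{4.15}$$
Let $q$ be given by Proposition 2.2. Call a circle $\partial D(q,r)$, with $\rho<r<2\rho$, *admissible* if its image under $\psi_q$ contains an arc of length $1/25$.

*Case 1: $\ell\ge\rho/40$.* By (2.4), an admissible circle contains at least $c/\rho$ points whose mutual $d_s$-distances exceed $2C_3\rho$. The corresponding sets $Y(x)$ are disjoint. By (2.1), they lie in $D(q,(C_3+2)\rho)$. Hence $c\mu/\rho\le C\rho^2$, and $\mu\le C\ell^3$.

*Case 2: $\ell<\rho/40$.* Let $k=\lfloor\rho/(10\ell)\rfloor$. For $j=1,\dots,k$, choose an admissible circle $Z_j$ whose radius lies in $(\rho+(10j-1)\ell,\ \rho+10j\ell)$. The closed $3\ell$-neighbourhoods of these circles are disjoint and contained in $D(q,3\rho)$.

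Partition $\mathbb R/2\pi\mathbb Z$ into $N=\lceil2\pi/\rho\rceil$ equal arcs, numbered cyclically. Let $S_i$ be the set of points of $D(q,3\rho)$ at which $\psi_q$ belongs to the $i$th arc. By (2.4), two points of the same $S_i$ are at $d_s$-distance at most $7\rho$. Thus (4.14) and (4.15) give
$$\sigma(Y(x))\ge\frac{B_{s,h}(x)}{2\|K\|_\infty}\ge c\,\sigma(S_i)\qquad\text{for all }x\in S_i. \tag{4.16}$$
By (2.4) and (4.15), there is also a constant $C_4$ with the following property: if $x\in S_i$, then $Y(x)$ meets $S_{i'}$ only when the cyclic distance from $i$ to $i'$ is at most $C_4$.

Let $c_0,\dots,c_3$ be positive constants, chosen successively below and depending only on $K$. Say that $i$ has *rank $p$* if, for at least $c_pk$ values of $j$, there is a point $x_j\in S_i$ such that
$$\operatorname{dist}(x_j,Z_j)\le p\ell,\qquad\sigma(Y(x_j))\ge c_p\,\mu k^p .$$
Each $Z_j$ meets at least $cN$ of the sets $S_i$. Counting the pairs $(i,j)$ shows that at least $cN/2$ of these sets meet at least $ck/2$ circles. For a suitable $c_0$, a fixed positive proportion of the indices therefore have rank $0$.

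Suppose that $i$ has rank $p\le2$. Each set $Y(x_j)$ lies within distance $(p+1)\ell$ of $Z_j$. These sets are therefore disjoint and contained in $D(q,3\rho)$. Each is covered by the boundedly many $S_{i'}$ with $i'$ within $C_4$ of $i$. By the pigeonhole principle, one such $i'$ satisfies
$$\sigma(Y(x_j)\cap S_{i'})\ge c\mu k^p$$
for at least $ck$ values of $j$. Summing over these values gives
$$\sigma(S_{i'})\ge c\mu k^{p+1}. \tag{4.17}$$
Choose a point in each of these intersections. By (4.16) and (4.17), the chosen points show that $i'$ has rank $p+1$, for a suitable $c_{p+1}$.

Apply this step for $p=0,1,2$. Every index of rank $0$ is then within $3C_4$ of an index $i'$ with $\sigma(S_{i'})\ge c\mu k^3$. There are consequently at least $cN$ distinct indices of the latter kind. Since the sets $S_{i'}$ are disjoint,
$$cN\mu k^3\le\sigma(D(q,3\rho))\le C\rho^2 .$$
As $N\asymp1/\rho$ and $k\asymp\rho/\ell$, this gives $\mu\le C\ell^3$. $\square$

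This mass bound limits the possible trade-off between bias and variance, whatever the normalization.

**Theorem 4.8.** *Assume (A3). There are constants $c,\delta_0>0$, depending only on $K$ and $L$, with the following property. Let $n\ge1$, let $s$ be a section without cuts, let $h>0$, and let $\kappa:\mathbb S^2\to\mathbb R$ be any function, all of them nonrandom. Put*
$$\widetilde f(x)=\frac{\kappa(x)}n\sum_{i=1}^nK\Big(\frac{d_s(x,X_i)}h\Big).$$

*(i) Let $0<\delta\le\delta_0$. If the absolute bias of $\widetilde f$ is at most $\delta$ at every point and for every density (3.2), then, under the uniform density,*
$$\sup_x\operatorname{Var}\widetilde f(x)\ge\frac{c}{n\,\delta^{3/2}} .$$

*(ii) Without any condition on the bias,*
$$\sup_{|z|\le1}\ \sup_{x\in\mathbb S^2}\ \mathbb E_{f_z}\big(\widetilde f(x)-f_z(x)\big)^2\ge c\,n^{-4/7}.$$

*Proof.* Let $w_x(y)=\kappa(x)K(d_s(x,y)/h)$ and $W_x=\int w_x\,d\sigma$. The bias condition for $z=0$ gives $|W_x-1|\le4\pi\delta$. For small $\delta_0$, it follows that $1/2\le W_x\le2$ and $\kappa(x)>0$. For $z=x$, the bias at $x$ is
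$$\frac{W_x-1}{4\pi}+\eta\Big(\int\langle x,y\rangle\,w_x(y)\,d\sigma(y)-1\Big).$$
Therefore $\int(1-\langle x,y\rangle)\,w_x(y)\,d\sigma(y)\le C\delta$.

We have $w_x\ge0$ and $1-\langle x,y\rangle\ge2\pi^{-2}\operatorname{dist}(x,y)^2$. Markov's inequality gives (4.14) with $\ell=C\sqrt\delta$. By the Cauchy–Schwarz inequality,
$$\frac1{16}\le\Big(\int_{Y(x)}w_x\,d\sigma\Big)^2\le\sigma(Y(x))\int w_x^2\,d\sigma .$$
Proposition 4.7 now yields $\sup_x\int w_x^2\,d\sigma\ge c\delta^{-3/2}$. Under the uniform density,
$$n\operatorname{Var}\widetilde f(x)=\frac1{4\pi}\int w_x^2\,d\sigma-\Big(\frac{W_x}{4\pi}\Big)^2 .$$
This proves (i), after decreasing $\delta_0$ if necessary.

Let $\mathcal R$ be the left-hand side of (ii). It is positive by (i). If $\mathcal R>\delta_0^2$, there is nothing to prove. Otherwise (i) applies with $\delta=\sqrt{\mathcal R}$ and gives $\mathcal R\ge cn^{-1}\mathcal R^{-3/4}$, which is (ii). $\square$

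Theorems 4.6 and 4.8 together identify the optimal rate.

**Corollary 4.9.** *Let $K$ satisfy (A2) and have compact support. Then, as $n\to\infty$,*
$$\inf_{s\text{ without cuts}}\ \inf_{h>0}\ \mathcal R_n(s,h)\asymp n^{-4/7},\qquad\text{whereas}\qquad\inf_{h>0}\mathcal R_n(s_0,h)\asymp n^{-2/5}.$$
*For every fixed $\varepsilon\in(0,1)$, the first rate is attained by the section (2.5) with $h=n^{-1/7}$.*

*Proof.* After rescaling the bandwidth, $K$ satisfies (A3). The densities (3.2) belong to $\mathcal F$, so Theorem 4.8 with $\kappa=1/B_{s,h}$ gives the lower bound. The section $s_h$ is without cuts, and Theorem 4.6 gives the upper bound. The rate for $s_0$ is that of Corollary 4.3. $\square$

*Remark 4.10.* The lower bound depends on the use of a single section. Apply the Euler estimator where $\sin\theta\ge1/\sqrt2$, and a copy with a perpendicular polar axis elsewhere. By (4.4), this two-section estimator has worst-case risk $O(n^{-2/3})$ for $h\asymp n^{-1/6}$.

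## 5. CONCLUSION

For $C^2$ densities and kernels satisfying (A2), normalization by the kernel mass leaves a worst-case bias of order $h$ at the poles of the Euler section. Twisting the section inside two small caps reduces the bias to $O(h^2)$ everywhere. The variance bound inside the caps becomes $O((nh^3)^{-1})$, an order that the Euler section already reaches at the poles. The worst-case rate thereby improves from $n^{-2/5}$ to $n^{-4/7}$. For compactly supported kernels, the topology of the sphere excludes any further improvement by one section without cuts and one deterministic bandwidth.

The lower bound does not cover sections with cuts, signed kernels, kernels with unbounded support, or bandwidths that depend on the point or on the data. The optimal rates in these settings remain open.
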